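# The Price of Short Deterministic Perturbation Cycles in One-Simulation Stochastic Gradient Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-simulation random direction Kiefer–Wolfowitz (RDKW) algorithm can be driven by a periodic sequence of deterministic perturbations. Chandramouli, Prabuchandran, Sai Koti Reddy and Bhatnagar described a class of admissible cycles in dimension $p$, constructed one of the least length $p+1$, and left the rate of convergence open. We determine what a short cycle costs. Let the noise be additive and Gaussian with variance $\sigma^2>0$, let the objective be smooth with Hessian between $I$ and $3I$, and let $p<P<2p$. For the best cycle of length $P$ and the best step-sizes allowed by their conditions, the worst-case mean square error of the $n$th iterate is
$$\sigma p\sqrt{(2p-P)/n}$$
up to absolute constants. Here the error is measured by an upper limit in $n$, conditionally on an event on which the iterates are bounded. At $P=2p$ the error drops to $O(n^{-2/3})$, so $2p$ is the least length that avoids a polynomial slowdown. The proof rests on a quantitative form, sharp up to a constant, of the $2p$-node bound for cubature of degree three.

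## I. Introduction

In simulation optimization one seeks a minimizer $\theta^*$ of a function $J:\mathbb R^p\to\mathbb R$ that can be observed only through noisy evaluations. Each evaluation costs one simulation, so an algorithm is judged by its error after $n$ of them.

The method of Kiefer and Wolfowitz [2] estimates the gradient by finite differences. With tuned step-sizes, its squared error is of order $n^{-1/2}$ for forward differences and $n^{-2/3}$ for central differences; see, e.g., [9]. The RDKW algorithm [3] perturbs all parameters at once and can work with a single simulation per iteration. In [4], Spall proved asymptotic normality of a one-simulation algorithm with symmetric random perturbations. Its squared error is of order $n^{-2/3}$, but the unknown value $J(\theta^*)$ enters the variance.

Periodic perturbations cancel the contribution of $J(\theta^*)$ over each cycle. In [5], such cycles were built from lexicographic orderings and from Hadamard matrices. In [6], asymptotic normality was proved for specially structured deterministic sequences. In [1], the admissible RDKW cycles were described by two moment conditions, and the cycle length was reduced to its minimum $p+1$. The authors of [1] asked for the resulting rates and for a comparison with random perturbations.

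Later work treats other algorithms. The rates in [7] concern methods that take two measurements per direction and update once per cycle. The one-measurement analysis in [8] uses random exploration whose third moments are assumed to vanish. We know of no earlier lower bound that ties the rate of the one-simulation algorithm to the cycle length.

This paper shows how far the cycle can be shortened before the rate suffers, and what each further reduction costs. The results are as follows.

- The least worst-case first-order bias of a cycle of length $P<2p$ is of order $\sqrt{p(2p-P)}$. Orthogonal sums of the cycles of [1] attain it (Theorem 1 and Lemma 2).
- Under Gaussian noise, any cycle shorter than $2p$ has mean square error at least of order $n^{-1/2}$ for infinitely many $n$, unless $\nabla^2J(\theta^*)$ lies in a proper linear subspace. This holds for all step-sizes allowed in [1] when $J(\theta^*)=0$, and under a monotonicity condition otherwise (Theorem 7).
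- On smooth, well-conditioned objectives, the optimal worst-case error in the sense of (3) below is of order $\sigma p\sqrt{(2p-P)/n}$, with absolute constants (Theorem 9).

For $p\ge2$ the lower bounds cover the cycle of [1]. They also cover the Hadamard cycles, of length $2^{\lceil\log_2(p+1)\rceil}$, whenever $p$ is not a power of two. All results concern the iterates of the one-simulation algorithm, without averaging.

## II. Conditions on the Perturbation Cycle

From a fixed initial point $\theta_0$, the algorithm computes
$$\theta_{n+1}=\theta_n-b_n\big[J(\theta_n+\delta_nd_n)+\sigma\xi_n\big]d_n,\qquad b_n=\frac{a_n}{\delta_n}.\tag{1}$$
Here $a_n,\delta_n>0$ are deterministic step-sizes and $\sigma\xi_n$ is the noise. Following [1], a *cycle of length $P$* is a sequence in $\mathbb R^p$ with $d_{n+P}=d_n$ that satisfies

**P1.** $\sum_{i=1}^Pd_id_i^T=PI$,

**P2.** $\sum_{i=1}^Pd_i=0$.

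These conditions force $P\ge p+1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

For a symmetric matrix $S$, define
$$T[S]=\frac1P\sum_{i=1}^P(d_i^TSd_i)\,d_i,\qquad \beta=\max_{\|S\|\le1}\|T[S]\|.$$
Thus $T$ is the third moment tensor of the cycle. If $J$ is of class $C^3$, Taylor's formula with P1 and P2 gives
$$\frac1{P\delta}\sum_{i=1}^PJ(\theta+\delta d_i)\,d_i=\nabla J(\theta)+\frac\delta2\,T[\nabla^2J(\theta)]+O(\delta^2).\tag{2}$$
So P1 and P2 leave a bias of order $\delta$, whose worst-case size is governed by $\beta$.

*Remark 1.* A cycle with $T=0$ is a cubature formula of degree three for the standard Gaussian measure. It is classical that such a formula needs $2p$ nodes; see [10], and [11] for spherical designs. That fact gives $\beta>0$ for $P<2p$. We need the size of $\beta$.

Because (1) can diverge, [1] assumes that the iterates are almost surely bounded. We measure the error in a way that does not need this assumption:
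$$\mathcal R(J)=\inf_\Omega\ \limsup_{n\to\infty}\ \sqrt n\ \mathbb E\big[\|\theta_n-\theta^*\|^2\,\big|\,\Omega\big].\tag{3}$$
The infimum is over all sets $\Omega$ of noise sequences that have positive probability and on which $\sup_n\|\theta_n\|<\infty$. It is $+\infty$ if there is no such set.

Under the boundedness assumption of [1], a lower bound on $\mathcal R$ applies to the ordinary mean square error. It also survives the removal of any set of unfavorable runs of probability less than one. Our upper bounds hold with $\Pr(\Omega)$ as close to one as desired.

## III. Construction of Cycles with Least Bias

Section III-A bounds $\beta$ from below for every cycle. Section III-B gives cycles that match the bound.

### A. A lower bound from the Gram matrix

Put $x_i=d_i/\sqrt P$, $G_{ij}=x_i^Tx_j$ and $g_i=G_{ii}$. By P1, $G$ is an orthogonal projection of rank $p$. Hence
$$0\le g_i\le1,\qquad \sum_ig_i=p,\qquad \sum_{j\ne i}G_{ij}^2=g_i(1-g_i)\le\tfrac14 .\tag{4}$$

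When $P<2p$, the average of the $g_i$ exceeds $1/2$. The next proof shows that this excess must reappear as bias, even if it is spread thinly over many nearly opposite pairs of perturbations.

**Theorem 1.** *Every cycle of length $P<2p$ satisfies $\beta^2\ge P(2p-P)/512$.*

*Proof.* Let $w_i=\sum_jG_{ij}^2x_j$. For signs $s_i=\pm1$, the matrix $S=\sum_is_ix_ix_i^T$ has $\|S\|\le1$ by P1, and $T[S]=\sqrt P\sum_is_iw_i$. Averaging over the signs gives
$$\beta^2\ge P\sum_i\|w_i\|^2.\tag{5}$$

Link two distinct indices $i,j$ if $G_{ij}^2>1/8$. By (4), each index has at most one link. The indices therefore split into classes that are singletons or linked pairs. Call the sum of $g_i-\frac12$ over a class its *excess*. The excesses add up to $(2p-P)/2$. By (5), it suffices to show that every class of positive excess contains an index $i$ with
$$\text{excess}\le256\,\|w_i\|^2.\tag{6}$$

Choose $i$ in the class with $g:=g_i>1/2$, and let $m=\max_{j\ne i}G_{ij}^2\le1/4$. Then
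$$\sqrt g\,\|w_i\|\ge x_i^Tw_i=\sum_jG_{ij}^3\ge g^3-\sqrt m\,g(1-g).$$
Using $g>1/2$ and $\sqrt m\le m+\frac14$, we obtain
$$\|w_i\|\ge\frac1{\sqrt2}\Big(\frac14-\frac{\sqrt m}2\Big)\ge\frac{1/4-m}{\sqrt8}.\tag{7}$$

If the class is a singleton, then $m\le1/8$ and $\|w_i\|^2\ge1/512$. The excess is at most $1/2$, so (6) holds.

If the class is a pair $\{i,j\}$, then $m=G_{ij}^2$. Let $\lambda$ be the smaller eigenvalue of the Gram matrix of $x_i,x_j$. The larger eigenvalue is at most one, so the excess $g_i+g_j-1$ is at most $\lambda$. Now write
$$w_i=(g^2x_i+mx_j)+\sum_{l\ne i,j}G_{il}^2x_l .$$
The first term has norm at least $g^2\sqrt\lambda\ge\sqrt\lambda/4$. By (4) and (7), the second has norm at most $\frac14-m\le\sqrt8\,\|w_i\|$. Hence
$$\sqrt\lambda\le4(1+\sqrt8)\|w_i\|\le16\|w_i\|,$$
which proves (6). ∎

### B. Orthogonal sums of shortest cycles

Let $\mathbf 1$ denote a vector of ones. For $m\ge1$, let $C_m=I+\mathbf 1\mathbf 1^T$ be of order $m$, and put
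$$X_m=\big[\,C_m^{-1/2},\ -C_m^{-1/2}\mathbf 1\,\big].$$
Up to scale, this is the matrix of [1] in dimension $m$. It satisfies $X_mX_m^T=I$ and $X_m\mathbf 1=0$, and therefore $X_m^TX_m=I-\mathbf 1\mathbf 1^T/(m+1)$.

Given $p<P\le2p$, put $k=P-p$ and write $p=m_1+\dots+m_k$ with positive integers $m_l$. Take as perturbations the $P$ columns of the block diagonal matrix
$$Y=\sqrt P\ \mathrm{diag}(X_{m_1},\dots,X_{m_k}).\tag{8}$$
For $k=1$ this is the cycle of [1]. For $k=p$ it consists of the scaled coordinate vectors and their negatives.

**Lemma 2.** *The columns of (8) satisfy P1 and P2, and $\beta^2\le2P(2p-P)$.*

*Proof.* P1 and P2 hold block by block. A block with $m_l=1$ consists of two opposite vectors and contributes nothing to $T$. Let $\mathcal J$ index the columns of the other blocks. For $\|S\|\le1$, the bounds $\|G\|=1$ and $g_j\le 1$ give
$$\frac{\|T[S]\|^2}P\le\sum_{j\in\mathcal J}(x_j^TSx_j)^2\le\sum_{j\in\mathcal J}g_j=\sum_{l:\,m_l\ge2}m_l\le2\sum_l(m_l-1)=2(2p-P).\qquad∎$$

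With equal blocks, the construction is exactly optimal in an average sense. Consider the squared Frobenius norm
$$\|T\|_F^2=P^{-2}\sum_{i,j}(d_i^Td_j)^3 .$$
It is the mean of $\|T[S]\|^2$ when $S$ is a standard Gaussian element of the space of symmetric matrices. It is also Mardia's skewness [12] of the cycle. The next proof passes to the complementary projection, a form of the duality used for related energies in [13], [14].

**Proposition 3.** *Every cycle of length $P\le2p$ satisfies $\|T\|_F^2\ge p(2p-P)$. Equality holds exactly for the cycles (8) with equal blocks, up to reordering and an orthogonal transformation.*

*Proof.* The matrix $Q=I-G$ is a projection of rank $k=P-p$. Since $Q_{ij}\le(Q_{ii}+Q_{jj})/2$ and $\sum_jQ_{ij}^2=Q_{ii}$, we have $\sum_{i,j}Q_{ij}^3\le\sum_iQ_{ii}^2$. Also $\sum_iQ_{ii}^2\ge k^2/P$. Thus
$$\frac{\|T\|_F^2}P=\sum_{i,j}G_{ij}^3=P-3k+3\sum_iQ_{ii}^2-\sum_{i,j}Q_{ij}^3\ge P-3k+\frac{2k^2}P=\frac{p(2p-P)}P .$$

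Equality holds if and only if $Q_{ii}=k/P$ and $Q_{ij}\in\{0,k/P\}$ for all $i,j$. In that case $Q_{ij}\neq0$ means that columns $i$ and $j$ of $Q$ coincide. After reordering, $Q$ then consists of $k$ constant diagonal blocks of order $P/k$. This is the matrix $Q$ of (8) with equal blocks, and $G$ determines the vectors up to an orthogonal transformation. ∎

## IV. Convergence Rate Analysis

Write $e_n=\theta_n-\theta^*$, $J^*=J(\theta^*)$, $H=\nabla^2J(\theta^*)$ and $\tau=\|T[H]\|$. We use the following assumptions.

**A1.** $J$ is of class $C^3$, has a minimum at $\theta^*$, and satisfies $\|\nabla^2J\|\le L$ everywhere.

**A2.** $a_n,\delta_n\to0$, $\sum a_n=\infty$, $\sum b_n^2<\infty$, $a_{n+1}/a_n\to1$ and $b_{n+1}/b_n\to1$.

**A3.** The $\xi_n$ are independent standard Gaussian variables, and $\sigma>0$.

**A4.** Either $J^*=0$, or $b_n$ is eventually nonincreasing.

*Remark 2.* A2 is the step-size condition of [1]. Every power-law schedule that satisfies A2 also satisfies A4. Theorem 9 does not assume A4.

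Without some condition like A4, the step-sizes can resonate with the cycle. Take $p=1$, $d_n=(-1)^n$, $\sigma=0$, $\delta_n=n^{-1/4}$, $a_n=(1+d_n\delta_n)/n$ and $J(\theta)=\sqrt{1+\theta^2}-2$. Two steps of (1) give, uniformly on compact sets,
$$\theta_{n+2}=\theta_n-\tfrac2n(J'+J)(\theta_n)+O(n^{-3/2}).$$
The function $J'+J$ is negative at $1/2$ and positive at $1$. If the recursion starts in $[1/2,1]$ at a large even time, its even iterates therefore stay in that interval, although $\theta^*=0$. So the one-simulation convergence theorem of [1] needs an additional hypothesis. We do not use that theorem below.

### A. The effect of one cycle

For fixed noise, let $F_n$ be the map $\theta_n\mapsto\theta_{n+P}$. Put
$$\omega_n=\max_{n\le k<n+P}\Big(\Big|\frac{b_k}{b_n}-1\Big|+\Big|\frac{\delta_k}{\delta_n}-1\Big|\Big),\qquad \zeta_n=1+\sum_{k=n}^{n+P-1}|\xi_k| .$$
Under A2 and A3 we have $\omega_n\to0$. Also $b_n\zeta_n\to0$ almost surely, because $\mathbb E\sum b_n^2\zeta_n^2<\infty$.

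**Lemma 4.** *Assume A1 and fix $R>0$. There is a constant $\kappa$ with the following property. Suppose that $\|\theta-\theta^*\|\le R$ and that $\omega_n,\delta_n,b_n\zeta_n\le1/\kappa$. Put $s=\|\theta-\theta^*\|+\delta_n$. Then the $P$ iterates that follow $\theta_n=\theta$ stay within $\kappa b_n\zeta_n$ of $\theta$, and*
$$F_n(\theta)=\theta-Pa_n\Big(\nabla J(\theta)+\frac{\delta_n}2T[H]\Big)-\sum_{k=n}^{n+P-1}b_k(J^*+\sigma\xi_k)d_k+\rho_n,\tag{9}$$
$$\|\rho_n\|\le\kappa\,(\omega_nb_ns^2+a_n\delta_ns+b_n^2\zeta_n),\tag{10}$$
$$\|DF_n(\theta)-I\|\le PLa_n+\kappa\,(\omega_nb_ns+a_n\delta_n+b_n^2\zeta_n).\tag{11}$$
*The constant depends only on the cycle, $\sigma$, $R$, and a bound for $J$ and its first three derivatives on the ball of radius $R+1$ about $\theta^*$.*

*Proof.* While the evaluation points remain in that ball, each step has length $O(b_n\zeta_n)$. For large $\kappa$ they remain there by induction. This proves the first claim.

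Let $f=J-J^*$. Within distance $O(\delta_n)$ of $\theta$ we have $f=O(s^2)$ and $\nabla f=O(s)$. Consider the sum $\sum_kb_kf(\theta_k+\delta_kd_k)d_k$. Replacing $\theta_k$ by $\theta$ changes it by $O(b_n^2\zeta_n)$. Replacing $b_k,\delta_k$ by $b_n,\delta_n$ then changes it by $O(\omega_nb_ns^2)$. By (2), what remains is
$$Pa_n\Big(\nabla J(\theta)+\frac{\delta_n}2T[\nabla^2J(\theta)]\Big)+O(a_n\delta_n^2).$$
Since $\nabla^2J(\theta)=H+O(s)$, this proves (9) and (10).

The Jacobian $DF_n$ is the product of the matrices $I-b_kd_k\nabla J(\theta_k+\delta_kd_k)^T$. Hence
$$DF_n=I-\sum_kb_kd_k\nabla J(\theta_k+\delta_kd_k)^T+O(b_n^2).$$
The same two replacements change this sum by $O(b_n^2\zeta_n+\omega_nb_ns)$. By P1 and P2, the resulting sum is $Pa_n\nabla^2J(\theta)+O(a_n\delta_n)$. This proves (11). ∎

### B. What a fast rate requires of the step-sizes

The next two lemmas assume A1–A4, $\tau>0$, and the following hypothesis. We write $\mathbb E_\Omega=\mathbb E[\,\cdot\,|\,\Omega]$.

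**(H)** On an event $\Omega$ of positive probability, $\|e_n\|\le R$ for all $n$ and $b_n\zeta_n\to0$ uniformly. Moreover, $\mathbb E_\Omega\|e_n\|^2\le K/\sqrt n$ for all large $n$.

In these lemmas, $O(\cdot)$ and $o(\cdot)$ may depend on all the fixed data, including $\Omega$.

A *window* is an integer interval $[N,N')$, where $N<N'\le2N$ are multiples of $P$. Let $\sum'$ denote summation over the multiples of $P$ in the window, and set
$$A=\sum\nolimits'Pa_n,\qquad W=\sum\nolimits'Pa_n\delta_n,\qquad B=\sum\nolimits'Pb_n^2 .$$
These sums measure the contraction, the bias and the noise accumulated in the window.

**Lemma 5.** *Along any sequence of windows whose lengths tend to infinity,*
$$\tfrac14\tau^2W^2+\sigma^2pB\le(3+o(1))\,(2+LA)^2\,\frac K{\sqrt N}.$$

*Proof.* Denote the left side by $\Lambda^2$, and put $\epsilon^2=K/\sqrt N$. Summing (9) over the window gives
$$V:=\frac W2T[H]+\sum_{k=N}^{N'-1}b_k(J^*+\sigma\xi_k)d_k=e_N-e_{N'}-\sum\nolimits'Pa_n\nabla J(\theta_n)+\sum\nolimits'\rho_n .$$
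We estimate $\mathbb E_\Omega\|V\|$ from each side of this identity.

*Upper estimate.* The means $\mathbb E_\Omega\zeta_n$ are bounded, and $b_n\delta_n^2=a_n\delta_n$. So (10) gives
$$\sum\nolimits'\mathbb E_\Omega\|\rho_n\|=o\Big(\epsilon^2\sum\nolimits'b_n\Big)+o(W)+O(B).$$
By the Cauchy–Schwarz inequality, $\epsilon^2\sum'b_n\le K\sqrt B$. By A2, $B\to0$. The remainders therefore total $o(W+\sqrt B)=o(\Lambda)$. Since $\|\nabla J(\theta_n)\|\le L\|e_n\|$, we get
$$\mathbb E_\Omega\|V\|\le(2+LA)\epsilon+o(\Lambda).\tag{12}$$

*Lower estimate.* The partial sums of the $d_k$ are bounded. By A4 and summation by parts, $J^*\sum b_kd_k=O(b_N)$. Moreover $b_N=o(\sqrt B)$, because $b_{n+1}/b_n\to1$ and the windows grow. By P1, the squared norms of the perturbations in one cycle add up to $Pp$. Hence the Gaussian vector $V$ satisfies
$$\mathbb E\|V\|^2=(1+o(1))\Lambda^2 .$$

Every Gaussian vector obeys $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. Hölder's inequality then gives $\mathbb E\|V\|\ge(\mathbb E\|V\|^2/3)^{1/2}$.

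Let $\phi_N=\Pr(\Omega\mid\xi_N,\xi_{N+1},\dots)/\Pr(\Omega)$. By backward martingale convergence and Kolmogorov's zero–one law, $\phi_N\to1$ in $L^2$. Since $V$ depends only on $\xi_N,\xi_{N+1},\dots$,
$$\mathbb E_\Omega\|V\|=\mathbb E\big[\phi_N\|V\|\big]\ge(3^{-1/2}-o(1))\Lambda .$$
Together with (12), this proves the lemma. ∎

Lemma 5 could be satisfied by making the steps very small. The next lemma excludes this, because the algorithm would then forget its early noise too slowly.

**Lemma 6.** *Let $N_j=2^jP$, and let $A_j$ be the value of $A$ on $[N_j,N_{j+1})$. Then $LA_j>1/6$ for infinitely many $j$.*

*Proof.* Suppose that $LA_j\le1/6$ for all large $j$. On these windows Lemma 5 gives $B=O(N_j^{-1/2})$, and so
$$\sum\nolimits'b_n\le\sqrt{N_jB}=O(N_j^{1/4}).\tag{13}$$

On the ball of radius $R$ about $\theta^*$, step $k$ of (1) has Jacobian $I+O(b_k)$. Choose $m$ with $d_m\ne0$, so large that every later step is injective on this ball.

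Replace $\xi_m$ by an independent copy and keep all the other noise variables. Let $\theta_n'$, $e_n'$ and $\Omega'$ be the resulting iterates, errors and event. Then $\Omega''=\Omega\cap\Omega'$ satisfies
$$\Pr(\Omega'')=\mathbb E\big[\Pr(\Omega\mid\xi_k,\ k\ne m)^2\big]\ge\Pr(\Omega)^2>0 .$$
By (H) and symmetry,
$$\mathbb E_{\Omega''}(\|e_n\|+\|e_n'\|)=O(n^{-1/4}).\tag{14}$$

Put $\Delta_n=\theta_n-\theta'_n$. Almost surely $\Delta_{m+1}\ne0$. By injectivity, $\Delta_n\ne0$ for all $n>m$, almost surely on $\Omega''$.

After time $m$ both runs use the same maps $F_n$. For large $n$, apply (11) along the segment between them. On $\Omega''$ this gives $\|\Delta_{n+P}\|\ge(1-PLa_n-r_n)\|\Delta_n\|$, where
$$r_n=\kappa\big[\omega_nb_n(\|e_n\|+\|e_n'\|+\delta_n)+a_n\delta_n+b_n^2\zeta_n\big].$$
The quantity $PLa_n+r_n$ tends to zero uniformly on $\Omega''$. By (13), (14) and the bound on $A_j$, the sum $\sum'\mathbb E_{\Omega''}r_n$ over the $j$th window tends to zero.

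Taking logarithms and summing over the windows, we find
$$\frac1j\log\|\Delta_{N_j}\|\ge-\frac16-\eta_j,$$
where $\eta_j\to0$ in probability conditionally on $\Omega''$. Hence $\|\Delta_{N_j}\|\ge e^{-0.17j}$ with conditional probability tending to one. But (14) gives $\mathbb E_{\Omega''}\|\Delta_{N_j}\|=O(2^{-j/4})$, and $\frac14\log2>0.173$. This is a contradiction. ∎

### C. The optimal rate

**Theorem 7.** *For every cycle, under A1–A4,*
$$\mathcal R(J)\ge\frac{\sigma\sqrt p\,\|T[H]\|}{507\,L^2}.$$
*If $P<2p$, the right side is positive for all $H$ outside a proper linear subspace of the symmetric matrices.*

*Proof.* We may assume that $\tau>0$ and $\mathcal R(J)<\infty$. Fix $K>\mathcal R(J)$ and an event in (3) whose upper limit is less than $K$. Remove from it a set of sufficiently small probability so that the iterates are uniformly bounded and, by Egorov's theorem, $b_n\zeta_n\to0$ uniformly. The upper limit remains less than $K$, so (H) holds.

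For each $j$ provided by Lemma 6, take the shortest window that starts at $N=N_j$ and has $LA\ge1/6$. Since $a_n\to0$, we have $LA\to1/6$, and the lengths of these windows tend to infinity.

The identity $a_n=(a_n\delta_n)^{1/2}(b_n^2)^{1/4}$ and Hölder's inequality give $A\le W^{1/2}B^{1/4}N^{1/4}$. Therefore
$$\tfrac14\tau^2W^2+\sigma^2pB\ \ge\ \sigma\sqrt p\,\tau\,W\sqrt B\ \ge\ \sigma\sqrt p\,\tau\,\frac{A^2}{\sqrt N}.$$
Comparing with Lemma 5 and passing to the limit, we obtain
$$\frac{\sigma\sqrt p\,\tau}{36L^2}\le3\Big(\frac{13}6\Big)^2K .$$
Letting $K$ decrease to $\mathcal R(J)$ proves the bound. The last assertion holds because $H\mapsto T[H]$ is linear and, by Theorem 1, nonzero. ∎

The matching upper bound follows a standard second-moment argument. The rate in part (ii) is the familiar one for symmetric perturbations (cf. [4], [6]), and we claim no novelty for it.

**Theorem 8.** *Fix a cycle. Assume A1, A3 and $\nabla^2J\succeq\mu I$ with $\mu>0$. Let $0<\eta\le1/4$, and use the step-sizes*
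$$a_n=\frac1{\mu(n+n_0)},\qquad \delta_n=c\,(n+n_0)^{-\gamma}.$$
*In each case below, if $n_0$ is a sufficiently large multiple of $P$, there is an event $\Omega$ with $\Pr(\Omega)\ge1-\eta$ on which the iterates are bounded and the stated bound holds.*

*(i) If $\bar\tau>0$, $\tau\le\bar\tau$, $\gamma=1/4$ and $c^2=\sigma\sqrt p/\bar\tau$, then*
$$\limsup_n\sqrt n\,\mathbb E_\Omega\|e_n\|^2\le4\sigma\sqrt p\,\bar\tau/\mu^2 .$$

*(ii) If $\tau=0$, $\gamma=1/6$ and $c=1$, then $\mathbb E_\Omega\|e_n\|^2=O(n^{-2/3})$.*

*Proof.* Relabel time so that it starts at $n_0$, and let $n$ run over the multiples of $P$. Fix $R$ with $R^2\ge2(\|e_{n_0}\|^2+1)/\eta$. Let $\Omega_n$ be the event that $\|e_m\|\le R$ at all cycle starts $m\le n$, and that $\zeta_m\le\log m$ at all cycle starts $m<n$. Put
$$\Omega_n^+=\Omega_n\cap\{\zeta_n\le\log n\},\qquad v_n=\mathbb E[\|e_n\|^2;\Omega_n],\qquad \Omega=\bigcap_n\Omega_n .$$

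For large $n_0$, Lemma 4 applies on $\Omega_n^+$ with $\omega_n=O(1/n)$. Write $e_{n+P}=y+z$, where
$$y=e_n-Pa_n\nabla J(\theta_n)-\sigma\sum_{k=n}^{n+P-1}b_k\xi_kd_k .$$
Conditionally on the past, the Hessian bounds give
$$\mathbb E[\|y\|^2\mid\xi_k,\ k<n]\le(1-P/n)^2\|e_n\|^2+\sigma^2pPb_n^2 .$$
By P2, $\sum_kb_kd_k=O(b_n/n)$ over one cycle. So on $\Omega_n^+$, (9) and (10) give
$$\|z\|\le Pa_n\big(\tfrac12\tau\delta_n+h_n+O(\delta_n)\|e_n\|\big),\qquad h_n=O(\delta_n^2+n^{2\gamma-1}\log n).$$

Now use $\|y+z\|^2\le(1+P/n)\|y\|^2+(1+n/P)\|z\|^2$ to obtain
$$\mathbb E[\|e_{n+P}\|^2;\Omega_n^+]\le\Big(1-\frac{(1-o(1))P}n\Big)v_n+f_n,\tag{15}$$
where
$$f_n=\frac{(1+o(1))P}{\mu^2n}\Big[\frac{\sigma^2p}{n\delta_n^2}+2\big(\tfrac12\tau\delta_n+h_n\big)^2\Big].$$
The error terms do not depend on $n_0$, and $f_n$ is summable.

The left side of (15) is at least $v_{n+P}+R^2\Pr(\Omega_n^+\setminus\Omega_{n+P})$. Summing over $n$ gives, for large $n_0$,
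$$\sum_n\Pr(\Omega_n^+\setminus\Omega_{n+P})\le\frac{\|e_{n_0}\|^2+1}{R^2}\le\frac\eta2 .$$
The Gaussian tail bound gives $\sum_n\Pr(\zeta_n>\log n)\le\eta/2$ for large $n_0$. Hence $\Pr(\Omega)\ge1-\eta$.

We use Chung's lemma [15] in the following form. If $u_m\ge0$, $0<q<1$ and
$$u_{m+1}\le\Big(1-\frac{1-o(1)}m\Big)u_m+\frac{D+o(1)}{m^{1+q}},$$
then $\limsup m^qu_m\le D/(1-q)$. Apply it to (15) with $n=mP$. In case (i) it gives
$$\limsup_n\sqrt n\,v_n\le\frac2{\mu^2}\Big(\frac{\sigma^2p}{c^2}+\frac{\tau^2c^2}2\Big)\le\frac{3\sigma\sqrt p\,\bar\tau}{\mu^2}.$$
In case (ii) it gives $v_n=O(n^{-2/3})$.

Finally, $\mathbb E_\Omega\|e_n\|^2\le\frac43v_n$. On $\Omega$ the iterates move by $O(b_n\log n)$ within a cycle, which is negligible in both cases. ∎

Let $\mathcal F$ be the class of $C^3$ objectives with $I\preceq\nabla^2J\preceq3I$, third-order partial derivatives bounded by one, $\|\theta_0-\theta^*\|\le1$ and $|J^*|\le1$.

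**Theorem 9.** *Assume A3 and let $p<P<2p$. Then*
$$2^{-17}\,\sigma p\sqrt{2p-P}\ \le\ \inf\ \sup_{J\in\mathcal F}\mathcal R(J)\ \le\ 24\,\sigma p\sqrt{2p-P},$$
*where the infimum is over all cycles of length $P$ and all step-sizes satisfying A2. For $P=2p$, the cycle (8) and a single choice of step-sizes give the $O(n^{-2/3})$ bound of Theorem 8(ii) for every $J\in\mathcal F$.*

*Proof.* Given a cycle, choose $S$ with $\|S\|\le1$ and $\|T[S]\|=\beta$. One of the two matrices $H=2I\pm S$ has $\|T[H]\|\ge\beta$. Any quadratic with this Hessian, with minimum value zero and with $\|\theta_0-\theta^*\|\le1$, belongs to $\mathcal F$. It satisfies A4 for all step-sizes. Theorems 1 and 7 with $L=3$ give
$$\mathcal R(J)\ge\frac{\sigma\sqrt p}{4563}\sqrt{\frac{P(2p-P)}{512}}\ge2^{-17}\sigma p\sqrt{2p-P}.$$

For the cycle (8), Lemma 2 gives $\tau\le3\beta\le6\sqrt{p(2p-P)}$ on $\mathcal F$. Apply Theorem 8(i) with this value of $\bar\tau$ and $\mu=1$. When $P=2p$ we have $\tau=0$, and Theorem 8(ii) applies instead. The radius $R$ and the constant of Lemma 4 can be chosen uniformly on $\mathcal F$, so one $n_0$ serves the whole class. ∎

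*Remark 3.* The analysis in [1] assumes that $J$ is globally Lipschitz. The lower bound holds in that setting too: in the proof above, replace the quadratic by $\sqrt{1+(\theta-\theta^*)^TH(\theta-\theta^*)}-1$.

## V. Evaluation on the Quadratic Benchmark

For the shortest cycles the bias has a closed form. If $P=p+1$, then $G=I-\mathbf 1\mathbf 1^T/P$. Let $q_i=d_i^THd_i$, and let $\bar q$ be the mean of the $q_i$. Then
$$\|T[H]\|^2=\frac{q^TGq}{P}=\frac1P\sum_{i=1}^P(q_i-\bar q)^2 .$$
So the bound of Theorem 7 is positive unless the curvature of $J$ at $\theta^*$ is the same along all $p+1$ perturbations.

The quadratic test function of [1] is $\theta^TU\theta+\mathbf 1^T\theta$, where $pU$ is the upper triangular matrix of ones. Its Hessian is $H=C_p/p$, so $L=(p+1)/p$. For the cycle of [1] we find $q_i=(p+1)/p$ for $i\le p$, and $q_{p+1}=p+1$. Hence $\tau=(p-1)/\sqrt p$. With noise as in A3 and any step-sizes satisfying A2 and A4, Theorem 7 gives
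$$\mathcal R(J)\ge\frac{\sigma\,(p-1)\,p^2}{507\,(p+1)^2}.$$
For $p\ge2$, no such tuning improves the rate $n^{-1/2}$ on this function. The cycle (8) of length $2p$ attains $n^{-2/3}$.

This does not conflict with the experiments in [1], where the short cycle beat random perturbations after 20,000 simulations. Those runs used little or no noise, while the variance of the random method contains $J(\theta^*)^2$. Our comparison concerns fixed $\sigma>0$ and $n\to\infty$.

## VI. Conclusions

A cycle of length $p+1$ can satisfy the moment conditions of [1], but the one-simulation RDKW algorithm needs length $2p$ to keep the $n^{-2/3}$ rate of symmetric random perturbations. Between these lengths, under Gaussian noise and on well-conditioned objectives, the optimal worst-case error in the sense of (3) is of order $\sigma p\sqrt{(2p-P)/n}$. Orthogonal sums of the cycles of [1] attain it.

We have not optimized the absolute constants. The lower bound does not treat averaged iterates or step-sizes that violate A2, and extending it to those cases remains open.
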